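\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf Duality in Inverse Stochastic Control via Finite-Dimensional
Separation: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a corrected form of Nakano's theorem, which expresses the
value of an inverse stochastic control problem through a generalized Schr\"odinger
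problem. The proof separates a point from a convex set in finite dimensions. It uses
no minimax theorem and no penalization, and optimal controls need not exist.
We keep the other original hypotheses and require the observed baseline cost to be
finite. We also assume that either the baseline cost satisfies a growth condition,
for which quadratic growth suffices, or the initial law has no atoms.
An example shows that without this last assumption the theorem is false.
\end{abstract}

\section{Introduction}\label{sec:1}

In inverse stochastic control one observes a controlled system and looks for costs
under which its behavior is optimal, or nearly so (see, e.g., Kalman \cite{kal:1964}
and Ng and Russell \cite{ng-rus:2000}). Nakano \cite{nak:2026a} rates a candidate
cost by its suboptimality gap. The main result of that paper,
\cite[Theorem 3.2]{nak:2026a}, computes the least gap from a control problem with
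relaxed marginal constraints, called a generalized Schr\"odinger problem.

Three lines of earlier work bear on this formula.
The first consists of the existing arguments for it. The one in \cite{nak:2026a}
applies Sion's minimax theorem \cite{sio:1958} and then studies a sequence of
penalized problems. The sequel \cite[Theorem 3.5]{nak:2026b} follows the same scheme
for path-dependent costs with a baseline of quadratic growth. It obtains convexity by
replacing the strong controls of \cite{nak:2026a} with weak ones.
The second is Lagrange duality, whose proof by a separating hyperplane is classical
(see Rockafellar \cite{roc:1974}). For controlled diffusions, duality is proved by
Mikami and Thieullen \cite{mik-thi:2006} and Tan and Touzi \cite{tan-tou:2013} under
marginal constraints, and by Pfeiffer, Tan and Zhou \cite{pfe-tan-zho:2021} under
finitely many expectation constraints with a qualification condition.
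The third is the observation of Pfeiffer \cite[Lemma 8]{pfe:2020} that a strong
control can imitate a random choice between controls, by reading the choice from the
Brownian motion on a short initial interval. Our proof combines the separation
argument with a variant of this observation.

The forward problem is to compute, for a pair of costs $h=(f,g)$,
\begin{equation}\label{eq:1.1}
 J^*(h)=\inf_{u\in\cU}J(u;h),\qquad
 J(u;h)=\E\left[\int_0^Tf(t,X_t^u,u_t)\,dt+g(X_T^u)\right],
\end{equation}
where the controls take values in a closed set $U\subset\R^{d_1}$ and the
$\R^d$-valued state solves
\begin{equation}\label{eq:1.2}
 dX_t^u=b(t,X_t^u,u_t)\,dt+\sigma(t,X_t^u,u_t)\,dB_t,\qquad X_0^u=X_0.
\end{equation}
The observation is a measurable family $\mu=\{\mu_t\}_{0\le t\le T}$ of probability
measures on $\R^d\times U$. Its cost is
\[
 M(h)=\int_0^T\int_{\R^d\times U}f(t,x,u)\,\mu_t(dx\,du)\,dt
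      +\int_{\R^d\times U}g(x)\,\mu_T(dx\,du).
\]
For a class $\cD$ of pairs, the suboptimality gap and the value of the inverse
problem are
\[
 V(h)=M(h)-J^*(h),\qquad V^*=\inf_{h\in\cD}V(h).
\]
Let $\cD$ consist of a baseline $h_0=(f_0,g_0)$ plus the multiples of a compact,
convex, symmetric set of bounded continuous pairs. The formula in question is
\begin{equation}\label{eq:1.3}
 V^*=M(h_0)-\lim_{\varepsilon\searrow0}\,\inf_{u\in\cU_{\rho,\varepsilon}}J(u;h_0).
\end{equation}
Here $\cU_{\rho,\varepsilon}$ is the set of controls that reproduce the observed cost
of every pair in the compact set to within $\varepsilon$.

Our main contribution is an elementary proof of \eqref{eq:1.3} for the original class
of strong controls (Theorem~\ref{thm:3.1}). Compactness leaves only finitely many
constraints to consider, and a single separating hyperplane then yields a nearly
optimal cost. The existence of optimal controls, assumed in \cite{nak:2026a}, is not
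needed.

We do add two hypotheses to those listed in \cite[Theorem 3.2]{nak:2026a}, because
the statement is false without them. One is $M(h_0)<\infty$, which is implicit there:
if it fails, then $V\equiv+\infty$. The other is condition (H) below. It holds if
$f_0$ has at most quadratic growth, and it holds for every $f_0$ if the law of $X_0$
has no atoms. Example~\ref{ex:3.3} satisfies all the listed hypotheses, has finite
costs, and violates \eqref{eq:1.3}. Both additions follow from the moment and growth
conditions (A2) and (A3) of \cite[Section 2]{nak:2026a}, even when (A3) is imposed on
the baseline alone. So if those conditions are read as standing assumptions,
Theorem~\ref{thm:3.1} contains \cite[Theorem 3.2]{nak:2026a} in full.

Section~\ref{sec:2} fixes the setting and proves the convexity property that we need.
Section~\ref{sec:3} proves the formula, gives the counterexample, and treats the
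classical Schr\"odinger problem.

\section{Convexity}\label{sec:2}

We work in the setting of \cite{nak:2026a}. A complete probability space
$(\Omega,\mathcal{F},\mathbb{P})$ carries a Brownian motion $B=(B^1,\dots,B^m)$ and an
independent square-integrable initial state $X_0$. Together they generate the
augmented filtration $\{\mathcal{F}_t\}$. The class $\cU$ consists of the measurable
adapted $U$-valued processes $u$ with $\E\int_0^T|u_t|^2dt<\infty$, where $0\in U$.
The coefficients are Borel functions subject to the following condition:
\begin{enumerate}
\item[(A1)] For some constant $C_0$ and some modulus of continuity $\varpi$, both
$\varphi=b$ and $\varphi=\sigma$ satisfy, for all values of the arguments,
\[
 |\varphi(t,x,u)-\varphi(t,x',u')|\le C_0|x-x'|+\varpi(|u-u'|),\qquad
 |\varphi(t,0,0)|\le C_0.
\]
\end{enumerate}
As in \cite{nak:2026a}, equation \eqref{eq:1.2} is understood to have a unique
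solution with $\E\sup_t|X_t^u|^2<\infty$ for each $u\in\cU$. This is the standard
consequence of (A1) under the usual convention that $\varpi$ is subadditive.
Apart from it, we use only the Lipschitz bound in $x$.

Throughout the paper, $h_0=(f_0,g_0)$ is a pair such that
$f_0:[0,T]\times\R^d\times U\to\R$ is continuous and bounded below and
$g_0:\R^d\to\R$ is bounded and continuous. We write $J_0(u)=J(u;h_0)$. This
functional is bounded below and may take the value $+\infty$. Our additional
hypothesis is the following:
\begin{enumerate}
\item[(H)] At least one of these two conditions holds.
\begin{enumerate}
\item[(a)] The law of $X_0$ has no atoms.
\item[(b)] There are $K>0$ and $p\ge2$ such that, for all $t\in[0,T]$, $x,z\in\R^d$
and $u\in U$,
\[
 f_0(t,x+z,u)\le K\bigl(1+|x|^2+|u|^2+|z|^p+|f_0(t,x,u)|\bigr).
\]
\end{enumerate}
\end{enumerate}

\begin{ex}
Condition (b) holds with $p=2$ whenever $f_0(t,x,u)\le K'(1+|x|^2+|u|^2)$ for some
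$K'$. It also holds for $f_0(t,x,u)=|x|^p+\ell(t,u)$, where $p\ge2$ and $\ell$ is any
continuous function that is bounded below.
\end{ex}

The next result says that one control can approximate a coin toss between two
controls. The idea of tossing the coin on a short initial interval is taken from
\cite[Lemma 8]{pfe:2020}, which concerns terminal laws for autonomous coefficients
and compact $U$. There the controls are delayed so as to be independent of the coin.
We avoid the delay by using the classical fact that a sequence of independent coins
is asymptotically independent of any fixed random variable (R\'enyi \cite{ren:1958}).

\begin{prop}\label{prop:2.2}
Assume $(A1)$ and $(H)$, and let $u,v\in\cU$ satisfy $J_0(u)<\infty$ and
$J_0(v)<\infty$. Then there is a sequence $\{w^n\}\subset\cU$ such that
\[
 \lim_{n\to\infty}J(w^n;h)=\tfrac12J(u;h)+\tfrac12J(v;h)
\]
for $h=h_0$ and for every bounded continuous pair $h$.
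\end{prop}

\begin{proof}
Step (i). We choose times $t_n\to0$ and independent fair coins $\xi_n\in\{0,1\}$ such
that $\xi_n$ is $\mathcal{F}_{t_n}$-measurable. In case (a), some Borel function of
$X_0$ is uniform on $[0,1]$; let $\xi_n$ be its $n$th binary digit and $t_n=0$.
In case (b), let $t_n=T/n$ and let $\xi_n$ be the indicator of
$\{B^1_{t_n}>B^1_{t_{n+1}}\}$. Put
\[
 A_n=\{\xi_n=1,\ |X^u_{t_n}-X^v_{t_n}|\le1\}\in\mathcal{F}_{t_n}.
\]
The variables $2\xi_n-1$ are orthonormal and bounded by $1$. Hence
$\E[\xi_nF]\to\frac12\E F$ for $F\in L^2$ by Bessel's inequality, and for $F\in L^1$
by density. Since $X^u_{t_n}-X^v_{t_n}\to0$ a.s., we have $\one_{A_n}-\xi_n\to0$ a.s.,
and so
\begin{equation}\label{eq:2.1}
 \E[\one_{A_n}F]\to\tfrac12\E F,\qquad F\in L^1(\mathbb{P}).
\end{equation}

Step (ii). Define $w^n\in\cU$ by $w^n=v$ on $(t_n,T]\times A_n$ and $w^n=u$ elsewhere.
By pathwise uniqueness, $X^{w^n}=X^u$ up to time $t_n$, and up to time $T$ outside
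$A_n$. Put $\Delta^n_t=\one_{A_n}(X^{w^n}_t-X^v_t)$ for $t\ge t_n$, and $\Delta^n_t=0$
for $t<t_n$. As $A_n\in\mathcal{F}_{t_n}$, the process $\Delta^n$ is an It\^o process
on $[t_n,T]$, and by (A1) its drift and diffusion coefficients are bounded by
$C_0|\Delta^n_t|$. For each $p\ge2$, the Burkholder--Davis--Gundy and Gronwall
inequalities give a constant $C_p$, independent of $n$, with
\begin{equation}\label{eq:2.2}
 \E\sup_{0\le t\le T}|\Delta^n_t|^p
 \le C_p\,\E\bigl[\one_{A_n}|X^u_{t_n}-X^v_{t_n}|^p\bigr].
\end{equation}
The right-hand side tends to $0$ by bounded convergence.

Step (iii). Let $h=(f,g)$ be $h_0$ or a bounded continuous pair, and let $\Gamma(u)$
denote the random cost inside the expectation in \eqref{eq:1.1}. The processes
$f(t,X^u_t,u_t)$ and $f(t,X^v_t,v_t)$ are integrable on $[0,T]\times\Omega$.
Considering $A_n$ and its complement in turn, we find
\[
 \Gamma(w^n)=\Gamma(u)+\one_{A_n}\bigl(\Gamma(v)-\Gamma(u)\bigr)+R_n,
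\]
where
\begin{align*}
 R_n&=\one_{A_n}\int_0^{t_n}\bigl[f(t,X^u_t,u_t)-f(t,X^v_t,v_t)\bigr]dt
      +\bigl[g(X^v_T+\Delta^n_T)-g(X^v_T)\bigr]\\
    &\quad+\int_0^T\bigl[f(t,X^v_t+\Delta^n_t,v_t)-f(t,X^v_t,v_t)\bigr]dt.
\end{align*}
By \eqref{eq:2.1}, it remains to show that $\E|R_n|\to0$. In case (a) we have $t_n=0$
and $\Delta^n=0$, so $R_n=0$. In case (b), the first two terms tend to $0$ in $L^1$ by
dominated convergence and \eqref{eq:2.2}. The last integrand tends to $0$ in measure
on $[0,T]\times\Omega$, since $f$ is continuous. It is uniformly integrable, because
by (b) and the lower bound on $f_0$, or by the boundedness of $f$, its absolute value
is at most $K|\Delta^n_t|^p$ plus a fixed integrable process. Vitali's convergence
theorem completes the proof.
\end{proof}

\section{Duality with stochastic optimal transport}\label{sec:3}

We now prove \eqref{eq:1.3}. For a bounded pair $h=(f,g)$ let
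$\|h\|_\infty=\max\{\sup|f|,\sup|g|\}$. The condition on $\cD$ is that of
\cite{nak:2026a}:
\begin{enumerate}
\item[(B1)] We have $\cD=h_0+\cH$ with $\cH=\bigcup_{\lambda>0}\lambda\tD$. Here $h_0$
is as in Section~\ref{sec:2}, and $\tD$ is a non-empty convex set of bounded
continuous pairs that satisfies $\tD=-\tD$ and is compact for $\|\cdot\|_\infty$.
\end{enumerate}
By convexity and symmetry, $\cH$ is a vector space. For $u\in\cU$ and $h\in\cH$, put
\[
 \Psi[u,h]=J(u;h)-M(h).
\]
This is linear in $h$, and $|\Psi[u,h]|\le2(T+1)\|h\|_\infty$. Let $P^u$ be the family
of the laws of $(X^u_t,u_t)$. Its distance to $\mu$ in the pseudometric of
\cite{nak:2026a}, and the relaxed constraint sets, are
\[
 \rho(P^u,\mu)=\sup_{h\in\tD}\Psi[u,h]=\sup_{h\in\tD}|\Psi[u,h]|,\qquad
 \cU_{\rho,\varepsilon}=\{u\in\cU:\rho(P^u,\mu)\le\varepsilon\}.
\]

\begin{thm}\label{thm:3.1}
Assume $(A1)$, $(B1)$ and $(H)$. Assume also that $M(h_0)<\infty$ and that
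\begin{equation}\label{eq:3.1}
 \inf_{u\in\cU_{\rho,0}}J(u;h_0)<\infty.
\end{equation}
Then $V^*$ is finite and
\[
 V^*=M(h_0)-\lim_{\varepsilon\searrow0}\,\inf_{u\in\cU_{\rho,\varepsilon}}J(u;h_0).
\]
\end{thm}

\begin{proof}
Step (i). Fix $u^0\in\cU_{\rho,0}$ with $J_0(u^0)<\infty$. As $\varepsilon\searrow0$,
the infimum of $J_0$ over $\cU_{\rho,\varepsilon}$ increases to a finite limit
$L\le J_0(u^0)$. Since $V(h_0+h)=M(h_0)-\inf_u\{J_0(u)+\Psi[u,h]\}$, it suffices to
prove
\begin{equation}\label{eq:3.2}
 \sup_{h\in\cH}\,\inf_{u\in\cU}\{J_0(u)+\Psi[u,h]\}=L.
\end{equation}
If $h\in\lambda\tD$, then $\Psi[u,h]\le\lambda\varepsilon$ on
$\cU_{\rho,\varepsilon}$. So the infimum in \eqref{eq:3.2} is at most
$L+\lambda\varepsilon$ for every $\varepsilon>0$, which gives the inequality $\le$.

Step (ii). For the converse, fix $r<L$ and choose $\varepsilon>0$ so small that
$J_0>r+\varepsilon$ on $\cU_{\rho,2\varepsilon}$. A sufficiently fine finite net
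$h_1,\dots,h_k$ of the compact set $\tD$ satisfies
\begin{equation}\label{eq:3.3}
 \rho(P^u,\mu)\le|\psi(u)|+\varepsilon\quad\text{for all }u\in\cU,\qquad
 \text{where }\psi(u)=(\Psi[u,h_i])_{i=1}^k.
\end{equation}
Let $S$ be the closure in $\R^k\times\R$ of
\[
 S_0=\{(\psi(u),s):u\in\cU,\ s\in\R,\ s\ge J_0(u)\}.
\]
By Proposition~\ref{prop:2.2}, the midpoint of any two points of $S_0$ lies in $S$.
Thus $S$ is closed and midpoint convex, hence convex. By \eqref{eq:3.3} and the choice
of $\varepsilon$, no control satisfies both $J_0(u)\le r+\varepsilon$ and
$|\psi(u)|\le\varepsilon$. Hence $(0,r)\notin S$.

Step (iii). A point outside a closed convex set is strictly separated from it by a
hyperplane. So there are $a\in\R^k$ and $a_0\in\R$ such that
\[
 a\cdot\psi(u)+a_0J_0(u)>a_0r\qquad\text{whenever }J_0(u)<\infty.
\]
For $u=u^0$ we have $\psi(u^0)=0$ and $J_0(u^0)>r$, which forces $a_0>0$. Then
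$h=a_0^{-1}\sum_{i=1}^ka_ih_i$ belongs to $\cH$ and satisfies $J_0(u)+\Psi[u,h]>r$ for
all $u\in\cU$. Letting $r\nearrow L$, we obtain \eqref{eq:3.2}.
\end{proof}

\begin{rem}\label{rem:3.2}
Condition (H) serves only to make $S$ convex. Suppose that we drop it and admit finite
mixtures of controls instead. A mixture of $u^1,\dots,u^N$ with probability weights
$q_j$ has laws $\sum_jq_jP^{u^j}$ and costs $\sum_jq_jJ(u^j;h)$. Mixtures change
neither $J^*$ nor $V^*$, and they make $S_0$ convex by definition. The same proof
therefore shows that, under the remaining hypotheses of Theorem~\ref{thm:3.1}, formula
\eqref{eq:1.3} holds with the infimum taken over mixtures. Consequently it holds for
$\cU$ itself exactly when mixtures do not lower the limit $L$.
\end{rem}

The next example shows that (H) cannot be omitted. It rests on Blumenthal's zero-one
law, which rules out a random choice at time $0$. The same obstruction is known to
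separate the strong and weak formulations of optimal Skorokhod embedding (see Guo, Tan
and Touzi \cite[Example 2.11]{guo-tan-tou:2015}).

\begin{ex}\label{ex:3.3}
Let $T=3$, $d=2$, $m=1$, $U=[-1,1]$ and $X_0=0$. The state $X^u=(Y,Z)$ follows
\[
 dY_t=\one_{[0,1]}(t)\,u_t\,dt,\qquad dZ_t=\one_{[1,2]}(t)\,dB_t.
\]
Take $g_0=0$ and the continuous non-negative running cost
\[
 f_0(t,y,z,u)=2(t-2)^+\sqrt{(1-y^2)^+}\;e^{y^2z^2/2}.
\]
For $t\ge2$ the state equals $(Y_1,N)$, where $|Y_1|\le1$ and $N=B_2-B_1$ is standard
normal and independent of $Y_1$. We have $\E e^{y^2N^2/2}=(1-y^2)^{-1/2}$ for $|y|<1$,
while $f_0=0$ for $|y|=1$. Therefore
\[
 J_0(u)=\mathbb{P}(|Y_1|<1),\qquad u\in\cU.
\]
Let $\gamma(y,z)=\max\{-1,\min\{y,1\}\}$ and
$\tD=\{(0,\theta\gamma):|\theta|\le1\}$, and let $\mu$ be the family of laws produced
by the control $u\equiv0$. Then (A1), (B1) and \eqref{eq:3.1} hold, $M(h_0)=1$, and
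$\rho(P^u,\mu)=|\E Y_1|$. For every $\theta\in\R$,
\[
 J(u;(f_0,\theta\gamma))=\mathbb{P}(|Y_1|<1)+\theta\,\E Y_1\ge-|\theta|,
\]
with equality for $u\equiv1$ or $u\equiv-1$. Thus every cost in $\cD$ has an optimal
control, and all the hypotheses listed in \cite[Theorem 3.2]{nak:2026a} are met.
Moreover $V(f_0,\theta\gamma)=1+|\theta|$, so $V^*=1$.

Now let $u\in\cU$ be arbitrary. If $Y_1=\pm1$, then $Y_t=\pm t$ on $[0,1]$. The two
events $\{\lim_nnY_{1/n}=\pm1\}$ are disjoint, and each has probability $0$ or $1$ by
Blumenthal's law. So at least one of the events $\{Y_1=1\}$ and $\{Y_1=-1\}$ is null,
and
\[
 \rho(P^u,\mu)=|\E Y_1|\ge\mathbb{P}(|Y_1|=1)-\mathbb{P}(|Y_1|<1)=1-2J_0(u).
\]
Hence $J_0\ge(1-\varepsilon)/2$ on $\cU_{\rho,\varepsilon}$. The right-hand side of
\eqref{eq:1.3} is thus at most $1/2$, whereas $V^*=1$.
\end{ex}

\begin{rem}
The step that fails in \cite{nak:2026a} is the verification of the convexlike
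hypothesis of Sion's theorem. That hypothesis asks for one control that does at least
as well as a given mixture for all costs simultaneously, and the optimal control
$u_{f,g}$ used there depends on the cost. In Example~\ref{ex:3.3}, the even mixture of
$u\equiv1$ and $u\equiv-1$ has $J_0=0$ and $\rho=0$, while every control has
$2J_0+\rho\ge1$. This objection does not apply to the weak formulation of
\cite{nak:2026b}.
\end{rem}

\subsection*{Schr\"odinger problem}

In \cite{nak:2026a} the formula is applied with $U=\R^d$, $dX^u_t=u_t\,dt+dB_t$,
$h_0=(|u|^2,0)$ and $\tD=\{(0,g):\|g\|_{BL}\le1\}$, where $\|g\|_{BL}$ is the sum of
the supremum norm and the Lipschitz constant of $g$. Conditions (A1) and (H) hold.
The set $\tD$ is uniformly bounded, but it is compact only for locally uniform
convergence. Our proof covers this case too.

Indeed, compactness enters only through \eqref{eq:3.3}, and \eqref{eq:3.3} is needed
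only for controls with $J_0(u)\le r+\varepsilon$. For these controls the moments
$\E|X^u_T|^2\le3(\E|X_0|^2+TJ_0(u)+dT)$ are uniformly bounded. So there is a closed
ball outside which their terminal laws, and also
$\tilde{\mu}_T=\mu_T(\cdot\times U)$, have mass at most $\varepsilon/8$. By the
Arzel\`a--Ascoli theorem, $\tD$ has a finite $\varepsilon/4$-net for the supremum norm
on this ball, and such a net satisfies \eqref{eq:3.3} for the controls in question.
Thus, provided that some $u\in\cU$ has terminal law $\tilde{\mu}_T$, identity
\eqref{eq:3.2} holds and reads
\[
 \sup_{\|g\|_{BL}<\infty}\left\{\inf_{u\in\cU}
 \E\left[\int_0^T|u_t|^2dt+g(X^u_T)\right]-\int g\,d\tilde{\mu}_T\right\}
 =\lim_{\varepsilon\searrow0}\,\inf_{u\in\cU_{\rho,\varepsilon}}\E\int_0^T|u_t|^2dt.
\]
This is the form of the theorem that \cite{nak:2026a} uses to recover the duality of
\cite{mik-thi:2006}.

\section*{Conclusion}

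Under the hypotheses of Theorem~\ref{thm:3.1}, formula \eqref{eq:1.3} follows from two
facts. Strong controls approximate a coin toss between two controls, and a point
outside a closed convex subset of Euclidean space can be separated from it. The first
fact is where the growth of the baseline cost, or the absence of atoms in the initial
law, is used. Without (H) the formula remains true for mixtures of controls
(Remark~\ref{rem:3.2}), but it can fail for strong controls even when every forward
problem has a minimizer (Example~\ref{ex:3.3}).

\begin{thebibliography}{10}

\bibitem{guo-tan-tou:2015}
G.~Guo, X.~Tan, and N.~Touzi.
\newblock Optimal {S}korokhod embedding under finitely-many marginal constraints.
\newblock arXiv:1506.04063, 2015.

\bibitem{kal:1964}
R.~E. Kalman.
\newblock When is a linear control system optimal?
\newblock {\em Trans.\ ASME Ser.\ D: J.\ Basic Eng.}, 86:51--60, 1964.

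\bibitem{mik-thi:2006}
T.~Mikami and M.~Thieullen.
\newblock Duality theorem for the stochastic optimal control problem.
\newblock {\em Stochastic Process.\ Appl.}, 116(12):1815--1835, 2006.

\bibitem{nak:2026a}
Y.~Nakano.
\newblock Inverse stochastic control via generalized {S}chr\"odinger problems.
\newblock arXiv:2601.09210, 2026.

\bibitem{nak:2026b}
Y.~Nakano.
\newblock Duality and well-posedness for path-dependent inverse stochastic control.
\newblock arXiv:2612.16176, 2026.

\bibitem{ng-rus:2000}
A.~Y. Ng and S.~J. Russell.
\newblock Algorithms for inverse reinforcement learning.
\newblock In {\em Proc.\ International Conference on Machine Learning}, 2000.

\bibitem{pfe:2020}
L.~Pfeiffer.
\newblock Optimality conditions in variational form for non-linear constrained
  stochastic control problems.
\newblock {\em Math.\ Control Relat.\ Fields}, 10, 2020.
\newblock Numbering as in arXiv:1802.03965.

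\bibitem{pfe-tan-zho:2021}
L.~Pfeiffer, X.~Tan, and Y.~Zhou.
\newblock Duality and approximation of stochastic optimal control problems under
  expectation constraints.
\newblock {\em SIAM J.\ Control Optim.}, 59, 2021.
\newblock arXiv:2007.00561.

\bibitem{ren:1958}
A.~R\'enyi.
\newblock On mixing sequences of sets.
\newblock {\em Acta Math.\ Acad.\ Sci.\ Hungar.}, 9:215--228, 1958.

\bibitem{roc:1974}
R.~T. Rockafellar.
\newblock {\em Conjugate Duality and Optimization}.
\newblock SIAM, Philadelphia, 1974.

\bibitem{sio:1958}
M.~Sion.
\newblock On general minimax theorems.
\newblock {\em Pacific J.\ Math.}, 8:171--176, 1958.

\bibitem{tan-tou:2013}
X.~Tan and N.~Touzi.
\newblock Optimal transportation under controlled stochastic dynamics.
\newblock {\em Ann.\ Probab.}, 41(5):3201--3240, 2013.

\end{thebibliography}

\end{document}
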